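# A Box Method with Few Cuts and Nearly Least Travel

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. The guided box method
3. Implementation: making a cut with a short step
4. Lower bounds
5. Application: cubes, balls, and good starting points
6. Application: Dantzig-Wolfe decomposition
7. Application: Benders decomposition
8. Conclusion

## 1. Introduction

A decomposition method maximizes a concave function $v(y)$ that can be evaluated only by solving a subproblem. Its work depends on how many subproblems are solved. It also depends on how far $y$ moves between them, since each subproblem is restarted from the previous solution. Hogan, Marsten, and Blankenship [10, section 3] based their BOXSTEP method on the observation that a box around the current point restrains both quantities, and they found by experiment that boxes of intermediate size work best. Information-based complexity has since explained the first quantity. This paper determines the second, up to a constant factor, and shows that it can be attained with the usual number of cutting plane iterations.

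Fix a norm on $\mathbb R^n$, a compact convex set $Y$ with non-empty interior and diameter $\delta$, and a point $y^0\in Y$. The problem is

$$(P)\qquad v^*=\max_{y\in Y}v(y),$$

where $v:\mathbb R^n\to\mathbb R$ is concave and is scaled so that $v^*-\min_Yv\le1$. A *call* at $x\in Y$ returns a linear support, that is, an affine function $\ell\ge v$ with $\ell(x)=v(x)$. Throughout, $\varepsilon=2^{-L}$ with $L\ge5$ an integer.

A *method* makes its first call at $y^0$. For every such $v$ and every valid choice of supports, it must stop after finitely many calls, one of which is at a point with $v\ge v^*-\varepsilon$. Methods are deterministic unless we say otherwise. The *travel* of a method is the sum of the distances between its successive calls. We count calls and travel, not arithmetic.

The answer is expressed by a game in which no function appears. Non-empty closed convex sets $Y\supseteq K_1\supseteq K_2\supseteq\cdots$ are shown one at a time. A *guide* starts at $s^0=y^0$ and must name a point $s^t\in K_t$ on seeing $K_t$. This game is known as nested convex body chasing. Put

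$$\chi_k=\inf_{\text{guides}}\ \sup_{K_1,\dots,K_k}\ \sum_{t=1}^k\|s^t-s^{t-1}\|.$$

All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

**Main Theorem:** *For every $n$, norm, $Y$, $y^0$ and $L$ as above:*

*(a) Every deterministic method has worst-case travel at least $\chi_L/60$, however many calls it makes.*

*(b) There is a deterministic method with travel $O(\chi_L)$ that makes at most $300nL$ calls, successive calls being at most $2\delta/n$ apart.*

Order $nL$ calls are necessary, even with unlimited travel, if $Y$ is a cube or if $\varepsilon\le1/(32n^2)$ (see [13] and section 4). In these cases a single method is optimal in both respects, up to constant factors.

For a cube with the maximum norm, the least travel turns out to be $\Theta(\delta\min\{n,L\})$. If every call must lie in a box of radius $\beta$ around the preceding one, the least number of calls is

$$\Theta\Big(nL+\frac{\delta}{\beta}\min\{n,L\}\Big).\tag{1.1}$$

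So the steps can be shortened to $\delta/\max\{n,L\}$, and no further, without changing the order of the number of calls. At fixed accuracy the number of calls grows with $n$, but their total travel does not.

Earlier methods control one of the two quantities. The center of gravity method of Levin and Newman (see [13]) makes $O(nL)$ calls. But on $v=\frac12\min_iy_i$ over $[-1,1]^n$, its first $n$ moves can each have length $1/2$, with no gain in value before the last of them. Subgradient methods that call at running averages [8, 14] take a step of length $O(\delta/t)$ at time $t$. Their travel is therefore logarithmic, but their bounds on calls are polynomial in $1/\varepsilon$.

The chasing game originates in [9, 2], and good guides are given in [1, 6, 7, 17]. The closest link to optimization that I know is due to Martínez-Rubio and Guzmán [12]. They call at the points of a guide and use its movement to bound the number of calls for Lipschitz problems in high dimension. In the present paper the guide is consulted only $O(L)$ times in $O(nL)$ calls, and the reduction also runs in the opposite direction.

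Section 2 states the method and bounds its calls and travel. Section 3 supplies the cut on which it relies, and section 4 proves the lower bounds. Sections 5 through 7 give applications, and section 8 lists what remains open.

## 2. The guided box method

We call $B(s,r)=\{y:\|y-s\|\le r\}$ a box, whatever the norm. The method keeps an incumbent $u$, which is the best point called so far, and a concave piecewise linear approximation $\bar v\ge v$ on $Y$. Define

$$h=\bar v-v(u),\qquad K=\{y\in Y:h(y)\ge0\},\qquad Z(W)=\int_{K\cap W}h(y)^{n+1}\,dy.$$

The set $K$ contains every optimal point, and $v^*-v(u)\le\max_Yh$. During the run, $h$, $K$ and $Z$ can only decrease.

A *cut in the box $B$* is an operation, available whenever $Z(B)>0$, with two properties.

* **(C1)** It makes one call, at $x=u+(c-u)/n$ for some $c\in Y\cap B$. It replaces $\bar v$ by $\min\{\bar v,\ell\}$, and replaces $u$ by $x$ if $v(x)>v(u)$.
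* **(C2)** It multiplies $Z(B)$ by at most $4/5$.

Section 3 shows how to choose $c$. Given any guide, we proceed as follows.

**Guided Box Method**

**Step 1:** Choose $r_0\in(0,\delta]$ and call at $y^0$. Set $u=s^0=y^0$, $\bar v\equiv v(y^0)+1$, and $t=0$.

**Step 2:** Make a cut in $B(s^t,2r_t)$. If $\max_Yh\le\varepsilon$, stop. Otherwise, if $K$ misses the inner box $B(s^t,r_t)$, or if $50n$ cuts have been made for this value of $t$, go to Step 3. Otherwise repeat Step 2.

**Step 3:** Show $K$ to the guide and obtain $s^{t+1}\in K$. Set
$$r_{t+1}=\tfrac12r_t+2\|s^{t+1}-s^t\|.\tag{2.1}$$
Increase $t$ by one and return to Step 2.

Write $\nu=2n+1$.

**Lemma 1:** *(i) If $p\in K$ and $0<r\le r'$, then $Z(B(p,r'))\le(r'/r)^\nu Z(B(p,r))$.*

*(ii) If $\max_Yh>\varepsilon$, then $Z(Y)\ge(\varepsilon/4)^\nu\operatorname{vol}Y$.*

**Proof:** (i) Let $\theta=r/r'$. The map $y\mapsto p+\theta(y-p)$ sends $K\cap B(p,r')$ into $K\cap B(p,r)$. Its Jacobian is $\theta^n$, and concavity gives $h(p+\theta(y-p))\ge\theta h(y)$.

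(ii) Take $z\in Y$ with $h(z)>\varepsilon$. On $Y$ we have $h\ge v-v(u)\ge-1$. Hence on $(1-\varepsilon/4)z+(\varepsilon/4)Y$ we have $h\ge(1-\varepsilon/4)\varepsilon-\varepsilon/4\ge\varepsilon/4$. Integrate over this set. Q.E.D.

Before every cut, $\max_Yh>\varepsilon$ and $K$ meets the inner box. Lemma 1 then gives $Z(B(s^t,2r_t))>0$, so the cut is available.

**Theorem 1:** *The method stops with $v(u)\ge v^*-\varepsilon$. It executes Step 3 at most*
$$2L+18+7\log_2(\delta/r_0)\tag{2.2}$$
*times. If the guide moves a total distance $S$, the travel is at most $1601S+800r_0$. No step is longer than $2\delta/n$.*

**Proof:** We first count the boxes. Suppose that Step 3 has just been executed for the $k$-th time. Let $q_t$ be the number of cuts made in box $t$, and let $F$ be the number of indices $t<k$ with $q_t=50n$.

By (2.1) and induction, $r_t/2\le r_{t+1}\le4\delta$. If $q_t<50n$, then $K$ missed the inner box, so $\|s^{t+1}-s^t\|>r_t$ and $r_{t+1}\ge2r_t$. Thus $2^{k-2F}r_0\le r_k\le4\delta$. With $g=\log_2(4\delta/r_0)$, this says

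$$F\ge(k-g)/2.\tag{2.3}$$

Let $Z_t$ be the value of $Z(B(s^t,2r_t))$ when box $t$ is opened. Just before the last cut in box $t$, there is a point $p\in K\cap B(s^t,r_t)$. Since $\|s^{t+1}-p\|\le r_t+\|s^{t+1}-s^t\|\le2r_{t+1}$, we have

$$B(s^{t+1},2r_{t+1})\subseteq B(p,4r_{t+1}),\qquad B(p,r_t)\subseteq B(s^t,2r_t).$$

Apply Lemma 1(i) at that moment, and apply (C2) to the preceding $q_t-1$ cuts. The last cut cannot increase $Z$, so

$$Z_{t+1}\le(4r_{t+1}/r_t)^\nu(4/5)^{q_t-1}Z_t.\tag{2.4}$$

Now $Z_0\le\operatorname{vol}Y$ and $(4/5)^{50n-1}\le(4/5)^{16\nu}\le32^{-\nu}$. Multiplying the inequalities (2.4) gives

$$Z_k\le\big(4^k\,32^{-F}r_k/r_0\big)^\nu\operatorname{vol}Y.$$

When box $k$ is opened, $s^k\in K$ and $Y\subseteq B(s^k,8\delta)$. The two parts of Lemma 1 yield

$$(\varepsilon/4)^\nu\operatorname{vol}Y\le Z(Y)\le(4\delta/r_k)^\nu Z_k\le2^{(g+2k-5F)\nu}\operatorname{vol}Y.$$

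Together with (2.3) this gives $-(L+2)\le(7g-k)/2$, which is (2.2). The method therefore stops, and the stopping test certifies $u$.

We turn to the travel. Put $\lambda=1/n$. For the $i$-th cut, let $u_i$ be the incumbent before it, $\rho_i$ the radius of its box, and $x_i=(1-\lambda)u_i+\lambda c_i$ the point called. Put $x_0=u_0=c_0=y^0$. Summing (2.1) gives $\sum_tr_t\le2r_0+4S$, so

$$H:=\lambda\sum_i\rho_i\le100\sum_tr_t\le200r_0+400S.$$

Each $c_i$ is within $\rho_i$ of the current center. Hence

$$\lambda\sum_i\|c_i-c_{i-1}\|\le\lambda S+2H.\tag{2.5}$$

If $s$ is the center during cut $i$, then

$$\|u_{i+1}-u_i\|+\|u_{i+1}-s\|\le\|u_i-s\|+2\lambda\rho_i.\tag{2.6}$$

This is trivial when $u_{i+1}=u_i$. When $u_{i+1}=x_i$, the first term on the left is at most $\lambda\|u_i-s\|+\lambda\rho_i$, and the second is at most $(1-\lambda)\|u_i-s\|+\lambda\rho_i$.

The distance from the incumbent to the center starts at zero, and moves of the center add at most $S$ to it in all. Summing (2.6) therefore gives $\sum_i\|u_{i+1}-u_i\|\le S+2H$. With (2.5),

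$$\sum_i\|x_i-x_{i-1}\|\le(1-\lambda)(S+2H)+\lambda S+2H\le S+4H\le1601S+800r_0.$$

Finally, $\|u_i-u_{i-1}\|\le\lambda\delta$ and $\|c_i-c_{i-1}\|\le\delta$, so $\|x_i-x_{i-1}\|\le2\lambda\delta$. Q.E.D.

The sequence $\chi_k$ is non-decreasing, and $\chi_1=\max_{y\in Y}\|y-y^0\|\ge\delta/2$. A guide can be restarted from $y^0$ after every $m$ sets, at an extra cost of at most $\chi_1$ each time. Consequently

$$\chi_{jm}\le2j\chi_m.\tag{2.7}$$

**Proof of Main Theorem (b):** Take $r_0=\delta$ and a guide whose first $6L$ moves always total at most $2\chi_{6L}$. By (2.2), at most $2L+19\le6L-1$ boxes are opened, so there are at most $300nL$ calls. By (2.7), $S\le24\chi_L$. Also $r_0\le2\chi_L$, so Theorem 1 gives the result. Q.E.D.

## 3. Implementation: making a cut with a short step

Calling at a point between the incumbent and a candidate is the smoothing device of Wentges [18] and the in-out device of Ben-Ameur and Neto [4]. Such a call either cuts off the candidate or improves the incumbent; see also [15].

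With a step of $1/n$ the improvement may be very small. We therefore measure progress with a weight under which this small improvement counts as much as a central cut. The weight resembles Renegar's repetition of the objective constraint [16].

**Step 2a:** Let $\mu$ be the measure with density $(n+1)\tau^n$ on the convex set
$$Q=\{(y,\tau):y\in Y\cap B,\ 0\le\tau\le h(y)\}.$$
Let $(c,\gamma)$ be its center of gravity.

**Step 2b:** Call at $x=u+(c-u)/n$, and update $\bar v$ and $u$ as in (C1).

We use Grünbaum's inequality for log-concave densities [11, Lemma 5.12]: a closed half-space containing the center of gravity carries at least a fraction $1/e$ of the mass.

**Lemma 2:** *Steps 2a and 2b satisfy (C2).*

**Proof:** The measure $\mu$ is log-concave, $\mu(Q)=Z(B)$, and $\gamma>0$. Every closed half-space containing $(c,\gamma)$ has mass at least $Z(B)/3$. Let $\ell$ be the support returned. Below, $u$ and $h$ have their values from before the call.

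Suppose first that $\ell(c)\le v(u)+\gamma$. The half-space $\{\tau\ge\ell(y)-v(u)\}$ contains $(c,\gamma)$, and the update removes its interior from $Q$. At most $2/3$ of the mass remains.

Suppose instead that $\ell(c)>v(u)+\gamma$. Since $\ell(u)\ge v(u)$,

$$v(x)=\ell(x)=(1-1/n)\ell(u)+\ell(c)/n>v(u)+\gamma/n.$$

Thus $h$ falls by at least $\gamma/n$ everywhere, and the new mass is at most

$$\int_{Y\cap B}(h-\gamma/n)_+^{n+1}\,dy=\int_Q(n+1)(\tau-\gamma/n)_+^n\,d\tau\,dy.$$

On the half-space $\{\tau\le\gamma\}$ we have $(\tau-\gamma/n)_+^n\le(1-1/n)^n\tau^n\le\tau^n/e$. The mass is therefore multiplied by at most $1-\frac13(1-1/e)<4/5$. Q.E.D.

The proof needs only the fraction $1/3$. An approximate center of gravity, such as random sampling provides [5], is therefore enough.

## 4. Lower bounds

Part (a) of the Main Theorem is proved by converting an arbitrary method into a guide. Each new set adds a piece to the objective function, with a weight too small to affect the earlier replies. The weights are adapted to the method's own travel, so that each set uses up only a constant number of bits of accuracy on average.

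**Theorem 2:** *If a deterministic method has travel at most $\Lambda$ on every instance, then $\chi_m\le3\Lambda$ for $m=\lfloor L/5\rfloor$.*

**Proof:** Let $z$ be a point of $Y$ farthest from $y^0$. The instance $v(y)=-\|y-z\|/\delta$ shows that $\Lambda\ge\delta/2-\varepsilon\delta\ge\delta/4$. Put $\rho=\Lambda/m$, so that $\delta\le4m\rho$.

The guide runs the method and supplies the replies itself. Between phases, one call is pending, that is, made but not yet answered. At the start the pending call is $p_0=y^0$.

Phase $k\le m$ begins when $K_k$ is shown. Let $e_k=\operatorname{dist}(p_{k-1},K_k)$, and let $a_{k-1}$ be the travel of the method in phase $k-1$. With $a_0=0$ and $w_0=1/\delta$, define

$$w_k=\frac{w_{k-1}}{1+(a_{k-1}+e_k)/\rho},\qquad v_k(y)=-\max_{1\le i\le k}w_i\operatorname{dist}(y,K_i).\tag{4.1}$$

The function $v_k$ is concave, takes values in $[-1,0]$ on $Y$, and has maximum $0$.

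As long as the pending call is farther than $\rho$ from $K_k$, the guide answers it with a support of $v_k$ and takes the next call. The first pending call within $\rho$ of $K_k$ is named $p_k$, and it ends the phase. The guide then chooses $s^k\in K_k$ with $\|s^k-p_k\|\le\rho$. Assuming that the earlier phases have ended, we verify three claims.

*The earlier replies remain valid.* Let $y$ have been answered in phase $i<k$. By (4.1) and the inequality $\prod(1+\xi_j)>\sum\xi_j$ for $\xi_j\ge0$,

$$\operatorname{dist}(y,K_k)\le a_i+\dots+a_{k-1}+e_k<\rho\,w_i/w_k.$$

Hence $w_k\operatorname{dist}(y,K_k)<w_i\rho<w_i\operatorname{dist}(y,K_i)$. So $v_k=v_{k-1}$ near $y$, and these concave functions have the same supports at $y$. The simulation so far is thus the beginning of a valid run on $v_k$. In particular, its travel is at most $\Lambda$.

*The weights stay large enough.* We have $e_j\le a_j+\rho$ for $j<k$, and $e_k\le\delta$. Therefore

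$$\sum_{j=1}^k(a_{j-1}+e_j)\le2\Lambda+m\rho+\delta\le7m\rho.$$

Pad the $k$ denominators in (4.1) with ones to obtain $m$ numbers. Their average is at most $8$, so their product is at most $8^m$. It follows that

$$w_k\rho\ge8^{-m}\rho/\delta\ge8^{-m}/(4m)\ge32^{-m}\ge\varepsilon.$$

*Phase $k$ ends.* Every answered call has $v_k(y)<-w_k\rho\le-\varepsilon$. A correct method cannot stop with only such calls, and it cannot run forever on $v_k$. So it must make a call within $\rho$ of $K_k$.

The guide uses no set before it is shown. Its first $m$ moves total at most $\sum_ka_k+2m\rho\le3\Lambda$. Q.E.D.

Since $L\le10m$, (2.7) gives $\chi_L\le20\chi_m\le60\Lambda$. This proves Main Theorem (a). The same proof applies if each call reveals the germ of $v$ at the point called.

The next bound is due to Nemirovski and Yudin [13]. We include a proof for the present model.

**Lemma 3:** *If $Y$ is a cube, or if $\varepsilon\le1/(32n^2)$, every deterministic method needs $\Omega(nL)$ calls in the worst case.*

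**Proof:** After an affine change of variables, $[-1,1]^n\subseteq Y\subseteq[-\kappa,\kappa]^n$. Here $\kappa=1$ for a cube, and $\kappa=n^{3/2}$ in general by John's theorem. Let $k$ be the largest integer with $12^k\kappa\varepsilon\le1$. Under either hypothesis, $k=\Omega(L)$.

Use the maximum norm. For sign vectors $\sigma^j$, put $z^0=0$, $z^{j+1}=z^j+4^{-j}\sigma^j/2$, and $C_j=B(z^j,4^{-j})$. These cubes are nested. Let

$$v(y)=-\frac1{2\kappa}\max_{0\le j<k}3^{-j}\operatorname{dist}(y,C_{j+1}).$$

Round $j$ consists of $n$ calls, each of which settles one sign of $\sigma^j$. At a call $y$, take an unsettled coordinate $i$ with $|y_i-z_i^j|$ largest, and choose $\sigma^j_i$ opposite in sign to $y_i-z^j_i$.

Whatever the remaining signs are, $\Delta=\|y-z^{j+1}\|$ is attained at a settled coordinate, and $\Delta\ge4^{-j}/2$. The distance from $y$ to any later cube is at most $\Delta+4^{-j-1}\le3(\Delta-4^{-j-1})=3\operatorname{dist}(y,C_{j+1})$. So the settled signs determine $v(y)$ and a valid support. Moreover $v(y)\le-12^{-j}/(8\kappa)<-\varepsilon$, whereas $v^*=0$. Thus $nk$ calls do not suffice. Q.E.D.

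**Corollary:** *Assume the hypothesis of Lemma 3, and consider deterministic methods.*

*(i) If a call costs $a\ge0$ plus $b\ge0$ times its distance from the previous call, the least worst-case cost is $\Theta(anL+b\chi_L)$. One method attains this order for all $a$ and $b$.*

*(ii) If no step may exceed $\beta$, the least worst-case number of calls is $\Theta(nL+\chi_L/\beta)$.*

**Proof:** Main Theorem (a) and Lemma 3 give the lower bounds, and Main Theorem (b) gives the upper bound in (i). For (ii), subdivide each long step by extra calls and ignore their replies. Q.E.D.

## 5. Application: cubes, balls, and good starting points

The following guide is known. It combines the Steiner point of [6, 17] with the doubling argument of [1, 2].

**Lemma 4:** *In any norm there is a guide whose first $k$ moves total at most $4d\min\{k,n+2\}$, for every $k$, where $d=\operatorname{dist}(y^0,K_k)$.*

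**Proof:** Translate so that $y^0=0$. Let $\xi$ be a random vector with density proportional to $\exp(-\|\xi\|_*)$, where $\|\cdot\|_*$ is the dual norm. Then $E\|\xi\|_*=n$. For a compact convex set $C$ with support function $\psi_C$, integration by parts gives

$$\operatorname{st}(C):=E\,\nabla\psi_C(\xi)=E\big[\psi_C(\xi)\,\nabla\|\xi\|_*\big].$$

The first expression lies in $C$. The gradient in the second has norm one almost everywhere. So for $C'\subseteq C$,

$$\|\operatorname{st}(C)-\operatorname{st}(C')\|\le E\psi_C-E\psi_{C'}.$$

If $C\subseteq B(0,\rho)$, then $0\le E\psi_C\le n\rho$. Hence $\operatorname{st}$ moves at most $n\rho$ along any nested sequence in $B(0,\rho)$.

The guide stays at $0$ while $0\in K_t$. Afterwards it chooses $\operatorname{st}(K_t\cap B(0,\rho))$, where $\rho$ is the least number $2^i$, $i\in\mathbb Z$, that makes this set non-empty. Since $\rho\le2d$, each move is at most $4d$. The moves made with a given $\rho$ total at most $2\rho+n\rho$, and the values of $\rho$ sum to at most $4d$. Q.E.D.

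**Cubes.** Let $Y$ be a cube, with the maximum norm. As in [9], let $K_i$ fix the $i$-th coordinate at the end of its range that is farther from the guide. This gives $\chi_k\ge\frac\delta2\min\{k,n\}$. With Lemma 4, $\chi_L=\Theta(\delta\min\{n,L\})$, and the Corollary yields (1.1).

On the cube, randomization does not reduce the order of the travel. Take $Y=[-1,1]^n$, $m=\min\{n,\lfloor(L-1)/3\rfloor\}$, independent uniform signs $\sigma_i$, and

$$v(y)=-\max_{1\le i\le m}5^{-i}(1-\sigma_iy_i).$$

Answer each call with the active piece of least index. Let $p_0=y^0$, and let $p_k$ be the first call with $\sigma_iy_i\ge1/2$ for all $i\le k$. A method that succeeds with probability one reaches $p_m$.

Before $p_k$, some term with $i\le k$ exceeds $5^{-k}/2$, and hence exceeds every term with $i>k$. So $p_k$ is independent of $\sigma_{k+1}$. With probability at least $1/2$, therefore, $\|p_{k+1}-p_k\|\ge1/2$. The expected travel is at least $m/4$.

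**Balls.** Let $Y$ be the $\ell_p$ ball of radius $R$ about $y^0=0$, with the $\ell_p$ norm and $2\le p<\infty$. For $k\le n$, fixing $k$ coordinates in turn at $\pm Rk^{-1/p}$ gives $\chi_k\ge Rk^{1-1/p}$.

Conversely, let $s^t$ be the point of least norm in $K_t$. The midpoint of $s^{t-1}$ and $s^t$ has norm at least $\|s^{t-1}\|$, so Clarkson's inequality gives

$$\|s^t-s^{t-1}\|^p\le2^{p-1}\big(\|s^t\|^p-\|s^{t-1}\|^p\big).$$

Summing and applying Hölder's inequality gives $\chi_k\le2Rk^{1-1/p}$. Thus for $L\le n$ the least travel is $\Theta(RL^{1-1/p})$, and it is attained with $O(nL)$ calls. In the Euclidean case this is $\Theta(R\sqrt{\log(1/\varepsilon)})$. Other estimates for the chasing game, such as those in [6, 12], transfer in the same way.

**Good starting points.** In the experiments of [10, section 5], a good initial estimate combined with a small box gave large savings. The next result gives a saving in travel without requiring the user to know how good the estimate is.

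**Theorem 3:** *Let $d$ be the distance from $y^0$ to the nearest optimal point. In any norm, the method with $r_0=\varepsilon\delta$ and the guide of Lemma 4 makes $O(nL)$ calls and has travel $O(d\min\{n,L\}+\varepsilon\delta)$.*

**Proof:** By (2.2), the guide is consulted at most $9L+18$ times. Every set it sees contains all optimal points, so $S=O(d\min\{n,L\})$. Apply Theorem 1. Q.E.D.

If instead $r_0=\delta$, this guide makes the run independent of $\varepsilon$ except for the stopping test. On a cube with the maximum norm, one sequence of calls is then optimal in order, for both calls and travel, at every accuracy.

## 6. Application: Dantzig-Wolfe decomposition

Travel stands in for the work of reoptimization. For a block-angular program with randomly perturbed costs, it bounds the actual number of changes in the subproblem solution. Consider the Lagrangean

$$v(y)=\sum_{j=1}^J\min_{x\in X_j}(c_j+yA_j)x-yb,\qquad y\in Y=[0,1]^n,$$

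with the maximum norm. Assume that each $X_j$ is a non-empty subset of $\{0,1\}^q$ and that each column of $A_j$ has $\ell_1$ norm at most one. Assume also that all entries of the $c_j$ are independent, with densities at most $\phi$. Put $\omega=2q^2\phi$. Accuracy is measured relative to a known bound on $v^*-\min_Yv$.

A *change* occurs whenever the solution returned for a block differs from the one returned at the previous call.

**Theorem 4:** *Under these assumptions, with probability at least $1-1/(J+1)$, the method of Theorem 3 causes*
$$O\big(\omega J\min\{n,L\}+nL(\omega+n\log(J+1))\big)$$
*changes in all.*

**Proof:** We use the winner gap argument of [3]. Fix $y$ and a block. Condition on all of the block's costs but the $i$-th. The best value with $x_i=1$ minus the best value with $x_i=0$, when both exist, is then that cost plus a constant. The best and second best solutions differ in some coordinate. So their values are within $q\eta$ of each other with probability at most $q\cdot2\phi q\eta=\omega\eta$. Outside this event, the block has the same unique solution throughout $B(y,\eta)$.

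Let $N(y,\eta)$ be the number of blocks for which the event occurs. By independence, $Ee^N\le e^{2\omega J\eta}$. Thus

$$N(y,\eta)\le2\omega J\eta+(n+2)\ln(J+1)$$

except with probability $(J+1)^{-n-2}$. Take a union bound over $y\in\{0,1/J,\dots,1\}^n$ and $\eta\in\{1/J,\dots,(J+1)/J\}$.

Any two points $y',y''\in Y$ lie together in one of these boxes $B(y,\eta)$ with $\eta\le\|y'-y''\|+2/J$. Hence, with the stated probability and for all pairs at once, passing from $y'$ to $y''$ causes at most

$$2\omega J\|y'-y''\|+4\omega+(n+2)\ln(J+1)$$

changes. Sum over the steps of the method and apply Theorem 3. Q.E.D.

When $J$ is large, the average block therefore changes $O(\omega\min\{n,L\})$ times over the whole run of $O(nL)$ calls. At fixed accuracy and fixed $\omega$, this does not grow with the number of coupling constraints.

## 7. Application: Benders decomposition

In Benders decomposition the subproblem may be infeasible. Suppose that it is feasible exactly on an unknown closed convex set $D\subseteq Y$ of positive volume, with $y^0\in D$. Suppose that $v$ is concave on $D$ and varies by at most one there. A call in $D$ returns a support valid on $D$. A call at $x\notin D$ returns a closed half-space that contains $D$ but not $x$. In the latter case we keep $u$ and set $\bar v=-\infty$ outside the half-space.

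**Theorem 5:** *In this setting Theorem 1 holds with $v^*=\max_Dv$, after $\frac1n\log_2(\operatorname{vol}Y/\operatorname{vol}D)$ is added to the bound (2.2).*

**Proof:** Suppose that the call $x$ of Step 2b is infeasible. The half-space returned contains $u$, and $x$ lies on the segment from $u$ to $c$. So the half-space also excludes $c$. At least a third of $\mu$ is removed, and (C2) holds.

The function $h$ is still concave, so Lemma 1(i) is unchanged. Since $h\ge-1$ on $D$, Lemma 1(ii) holds with $\operatorname{vol}D$ in place of $\operatorname{vol}Y$. In the count of boxes, this replaces $L$ by $L+\nu^{-1}\log_2(\operatorname{vol}Y/\operatorname{vol}D)$. The estimate of the travel is unaffected. Q.E.D.

## 8. Conclusion

Up to absolute constants, the least travel with which a deterministic method can find $L$ bits of the maximum of a concave function equals the least movement needed to chase $L$ nested convex sets. That travel can be attained with $O(nL)$ calls. The method that attains it keeps the moving box of [10], but calls near the incumbent rather than at the solution of the local linear program. Its constants are large, and it has not been tested numerically. Four questions are left open.

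**Arithmetic:** Step 2a uses a center of gravity, and for a general $Y$ a near-optimal guide is only known to exist. A version based on a cheaper center and a fixed number of stored cuts would be closer to practice.

**Saturating costs:** Reoptimization need never cost more than solving from scratch. Our upper bounds remain valid when the cost of a step is capped, but the lower bounds need not.

**Low accuracy:** For sets other than cubes and for $\varepsilon>1/(32n^2)$, fewer than order $nL$ calls may suffice. The least travel is still $\Theta(\chi_L)$, but I do not know whether it is always compatible with the least number of calls.

**Randomization:** The lower bound on travel has been extended to randomized methods only for the cube.
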